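# Benign Overfitting of Gradient Data in Sobolev RKHS in Fixed Dimension d ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract:**
In fixed dimension, a Sobolev kernel that interpolates noisy function values gives an inconsistent estimator. We prove that the outcome is different for noisy gradients. We study the minimum-norm function that fits every observed gradient exactly, with an additive constant estimated from the values. The kernel is fixed and there is no regularization parameter. Let the inputs be independent samples from a density bounded above and below on a convex body in $\mathbb R^d$, $d\ge2$, and let the RKHS be a Sobolev space of any order $s>d/2+1$. Then the gradient noise contributes a squared error of order $n^{-2/d}$, up to logarithmic factors, and this exponent is exact. For uniform inputs on the torus, $d\ge3$, and periodic spline kernels of integer order, the same rate holds uniformly over all targets with a bounded Lipschitz constant. In that setting the interpolant is minimax optimal up to logarithms, even against estimators that receive noiseless data.

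**Keywords:** Sobolev training, gradient data, benign overfitting, minimax rate, reproducing kernel Hilbert space.

## 1. INTRODUCTION

Sobolev training fits a model to derivatives of the target as well as to its values (Czarnecki et al., 2017). For a reproducing kernel Hilbert space (RKHS), Shi et al. (2010) and ul Abdeen et al. (2023) proved error bounds for the regularized algorithm. The latter asked when gradient data help, when they harm, and how they change the learning rate. Hall and Yatchew (2007), Dai (2022) and Brogat-Motte et al. (2026) showed that derivative data can accelerate suitably smoothed or regularized estimators. These results do not cover a model that fits noisy gradients exactly. Fisher et al. (2025) raised the question of benign overfitting for Sobolev training, and studied it for high-dimensional random features by the replica method.

For function values, the answer in fixed dimension is negative. Minimum-norm interpolation with Sobolev kernels is inconsistent (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023). Consistent interpolators have been constructed by combining a tuned smoother with singularities or narrow spikes (Belkin et al., 2019; Haas et al., 2023).

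Integration damps noise in slopes, as is well known for measurements on a grid (Fried, 1977). The closest work to ours is Wong et al. (2024), who identified this effect as a source of benign overfitting in kernel methods. They treat scalar observations of an operator that is diagonalized together with the kernel. Their bounds for interpolation contain a concentration coefficient, which is a condition number of the random kernel matrix. It is bounded under additional hypotheses on the features, but can otherwise grow polynomially with $n$. This is a real obstacle in fixed dimension, because random inputs contain very close pairs. We make no hypothesis on the features or on the kernel matrix.

Our contributions are as follows.

1. For $d\ge2$, a Sobolev kernel of order $s>d/2+1$, and a density bounded above and below on a convex body or torus, gradient interpolation is consistent for every target in $H^{1+t}$, $t>0$. For targets in $H^2$ its squared error is at most $n^{-2/d}$, up to logarithms (Theorem 1).
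2. For $d\ge3$, uniform inputs on the torus and periodic spline kernels of integer order, this rate holds over the whole $H^1$ ball. It is minimax optimal there, and on the Lipschitz ball, up to logarithms (Theorem 2).
3. With isotropic noise, the exponent $2/d$ is exact and the gradient error does not tend to zero. Interpolating the noisy values as well destroys consistency (Theorem 3).

Section 2 defines the estimator. Section 3 states the results and the lemmas behind them, and Section 4 concludes. The appendices contain the standard tools and all proofs.

## 2. PROBLEM SETTING AND PRELIMINARIES

Let $d\ge2$. Let $X$ be either a compact convex subset of $\mathbb R^d$ with nonempty interior, or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The inputs $x_1,\dots,x_n$ are independent with law $\rho$, and we observe
$$y_i=f(x_i)+\xi_i,\qquad \tilde y_i=\nabla f(x_i)+\tilde\xi_i .$$
The target $f$ belongs to $H^1(X)$. Since $\rho$ will have a density, these data are defined almost surely.

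Sobolev training in an RKHS $\mathcal H_K$ minimizes
$$\frac1n\sum_{i=1}^n\Big\{(y_i-u(x_i))^2+\beta|\tilde y_i-\nabla u(x_i)|^2\Big\}+\lambda\|u\|_K^2. \tag{1}$$
We keep the gradient loss, let $\lambda\to0$, and use the values only to fit the constant of integration:
$$\begin{aligned}g_z&=\arg\min\{\|u\|_K:\nabla u(x_i)=\tilde y_i\text{ for all }i\},\\ f_z&=g_z+\frac1n\sum_{i=1}^n\big(y_i-g_z(x_i)\big).\end{aligned}\tag{2}$$
This is the ridgeless form of the gradient-domain regression used for molecular force fields (Chmiela et al., 2017). It is computed from one linear system of size $nd$ (Zhou, 2008).

We write $\|\cdot\|$ and $\|\cdot\|_\rho$ for the norms of $L^2(X,dx)$ and $L^2(\rho)$, and put
$$\|u\|_\circ=\min_{c\in\mathbb R}\|u-c\|.$$
The notation $a\lesssim a'$ means $a\le Ca'$, and $a\lessapprox a'$ means $a\le C(\log n)^Ca'$. Constants depend only on $X$, $K$, the smoothness indices and the bounds on the density. Throughout, $n$ exceeds such a constant.

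## 3. MAIN RESULTS

**Assumption 1.** *The density of $\rho$ lies between two positive constants on $X$. Given the inputs, the vectors $(\xi_i,\tilde\xi_i)$ are independent and centered, with covariance at most $\sigma^2I$.*

**Assumption 2.** *$\mathcal H_K=H^s(X)$ with equivalent norms, for a real number $s>d/2+1$.*

Assumption 2 includes every Matérn kernel with parameter $\nu>1$. The condition on $s$ makes evaluation of the gradient continuous.

### 3.1 Learning rates for gradient interpolation

**Theorem 1.** *Under Assumptions 1 and 2, there is an event $G$, determined by the inputs, with $P(G)\ge1-Cn^{-2}$ and the following property. For $0<t\le1$ and $f\in H^{1+t}(X)$,*
$$E\big[\|f_z-f\|_\rho^2\,1_G\big]\lessapprox\sigma^2n^{-2/d}+\|f\|_{H^{1+t}}^2\,n^{-2t/d}.$$
*If $d\ge3$, the indicator can be omitted.*

The second term gives no decay at $t=0$. The next theorem obtains the full rate at this endpoint in a translation-invariant setting. The *periodic spline kernel* of integer order $s$ and its norm are
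$$K(x,y)=1+\sum_{k\in\mathbb Z^d\setminus\{0\}}\frac{e^{2\pi ik\cdot(x-y)}}{|2\pi k|^{2s}},\qquad \|u\|_K^2=\Big(\int u\Big)^2+\int|D^su|^2 .$$

**Theorem 2.** *Let $d\ge3$, let $\rho$ be uniform on $\mathbb T^d$, and let $K$ be the periodic spline kernel of integer order $s>d/2+1$. Under Assumption 1, every $f\in H^1(\mathbb T^d)$ satisfies*
$$E\|f_z-f\|^2\lessapprox\big(\sigma^2+\|\nabla f\|^2\big)\,n^{-2/d}.$$
*Every estimator has worst-case risk at least $cn^{-2/d}$ over smooth $1$-Lipschitz targets, even if it receives noiseless values and gradients.*

**Theorem 3.** *Let Assumptions 1 and 2 hold with noise covariance equal to $\sigma^2I$. For every $f\in H^1(X)$,*
$$E\big[\|f_z-f\|_\rho^21_G\big]\gtrsim\sigma^2n^{-2/d},\qquad E\big[\|\nabla f_z-\nabla f\|_\rho^21_G\big]\gtrsim\sigma^2.$$
*The minimum-norm interpolant $\bar f_z$ of both values and gradients, which is the limit of (1) as $\lambda\to0$ with $\beta>0$ fixed, satisfies $E[\|\bar f_z-f\|_\rho^21_G]\gtrsim\sigma^2$.*

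The three theorems are proved in Appendix B.

**Remark 1.** With values alone and Gaussian noise, the minimax rate for Lipschitz targets is $n^{-2/(d+2)}$ (Stone, 1982). In the setting of Theorem 2, the untuned interpolant therefore has a better worst-case exponent than every method based on noisy values.

**Remark 2.** For $d=2$ and $f\in H^2$, Theorem 1 gives the parametric rate $1/n$, up to logarithms and on the event $G$.

**Remark 3.** The analysis of ul Abdeen et al. (2023) passes from gradient error to value error by the Poincaré inequality. By Theorem 3, that step cannot establish the consistency of (2). We use the whole spectrum of the embedding $H^1\subset L^2$, of which the Poincaré constant is the first term.

### 3.2 Proof framework

Set
$$h=n^{-1/d},\quad \Lambda=\log^3n,\quad \ell=\Lambda^{4s+2}h,\quad b=\frac h{\log n},\quad \eta^2=h^{d+2-2s}.$$
A bump of width $h$ and unit slope has squared RKHS norm of order $\eta^2$ and squared $L^2$ norm of order $h^{2s}\eta^2$. We show that the response of the interpolant to one observation has these sizes on average, although it is not compactly supported. The rate then comes from
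$$n\,h^{2s}\eta^2=h^2=n^{-2/d}. \tag{3}$$

For convex $X$, we identify $u\in\mathcal H_K$ with its image under a fixed bounded extension to $H^s(\mathbb R^d)$. The top-order Sobolev seminorm on a set $B$ is $|u|_{s,B}$, of Slobodeckij type when $s$ is not an integer. For a finite set $Y\subset X$, let
$$H_Y=\{u\in\mathcal H_K:\nabla u=0\text{ on }Y\}.$$
Let $I_Yv$ be the minimum-norm function with gradient $v$ on $Y$. It is the unique such function orthogonal to $H_Y$.

Call $Y$ *good* if every point of $X$ is within $c_0\ell$ of $Y$, and every ball of radius $\ell$ contains at most $C_0n\ell^d$ points of $Y$. Here $c_0$ is the constant in Proposition 1 and $C_0$ is large. Write $Z_m$ for an independent sample of $m$ inputs, and put
$$Z=Z_n,\qquad Y_i=Z\setminus B(x_i,b).$$

Chernoff's bound and a union bound over a net show that $Z_m$ is good with probability at least $1-Ce^{-c\Lambda}$ for $n/4\le m\le2n$. The same bound holds simultaneously for $Z$ and all $Y_i$, even given any one input.

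Let $G$ be the event that $Z$ and all $Y_i$ are good and, if $d=2$, that the inputs are $n^{-2}$-separated. Then $P(G^c)\lesssim n^{-2}$. On $G$ we have $|Y_i|\ge n/2$.

We need cutoffs that respect the constraints. Given $(Y,x,r)$, put $M=1+|Y\cap B(x,2r)|$. The annulus $r<|y-x|<2r$ contains a shell of width $r/M$ that misses $Y$. An *adapted cutoff* is a smooth radial function $\chi$ that falls from $1$ to $0$ within the middle third of this shell, with $|D^j\chi|\lesssim(M/r)^j$. Near each point of $Y$ it is identically $0$ or $1$.

**Lemma 1 (localization).** *Let $Y$ be good, let $x\in X$, and let $\chi$ be adapted to $(Y,x,\ell)$. Put $T_xu=\chi\,(u-u(x))$ and*
$$e_Y(u;x)=|u|_{s,B(x,2\ell)}^2+\eta^2\sum_{y\in Y\cap B(x,2\ell)}|\nabla u(y)|^2.$$
*Then $\|T_xu\|_K^2\lessapprox e_Y(u;x)$ and*
$$\int_Xe_Y(u;x)\,dx\lessapprox\frac1n\Big(\|u\|_K^2+\eta^2\sum_{y\in Y}|\nabla u(y)|^2\Big).$$
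*If $u\in H_Y$, then $u-T_xu$ belongs to $H_Y$ and is constant on $B(x,\ell)$.*

The effect of close pairs is measured by the weight
$$W(x)=C_1\prod_{y\in Y:\ 0<|y-x|<b}\frac{C_1b}{|y-x|},\qquad x\in Y,$$
where $C_1\ge1$ is a large constant. For $Y=Z_m$ write $W_i=W(x_i)$. Put $V_i=W_i$, except that $V_i=0$ if $d=2$ and another input is closer than $n^{-2}$ to $x_i$.

**Lemma 2 (bumps).** *For $x\in Y$ and $v\in\mathbb R^d$, there is a smooth $\omega_{x,v}$ supported in $B(x,b)$ whose gradient is $v$ at $x$ and zero on the rest of $Y$, with $\|\omega_{x,v}\|_K\lessapprox\eta W(x)|v|$. If $Y$ is good, then for any vectors $v(x)$,*
$$\|I_Yv\|_K^2\le\Big\|\sum_{x\in Y}\omega_{x,v(x)}\Big\|_K^2\lessapprox\eta^2\sum_{x\in Y}W(x)^2|v(x)|^2. \tag{4}$$
*For $Y=Z_m$ with $m\le n$, we have $E[V_i^2\mid x_i]\lesssim1$. If $d\ge3$, also $E[W_i^{5/2}\mid x_i]\lesssim1$.*

Fix an orthonormal basis $(\phi_k)$ of the mean-zero functions in $L^2(X)$. Define $p_{Y,k}\in H_Y$ by
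$$\langle p_{Y,k},u\rangle_K=\int_X\phi_ku\qquad\text{for all }u\in H_Y.$$

**Lemma 3 (trace bound).** *If $Y$ is good, then $\|\nabla u\|\lesssim\ell^{s-1}\|u\|_K$ on $H_Y$, and $\sum_k\|p_{Y,k}\|_K^2\lessapprox nh^{2s}$.*

**Lemma 4 (decoupling).** *Let $U\ge0$ depend only on $x_1$ and the inputs in $B(x_1,b)$, with $E[U\mid x_1]\lesssim1$. For every measurable $F\ge0$,*
$$E\big[U\,F(Y_1,x_1)1_G\big]\lesssim\max_{n/2\le m\le n}E\Big[1_{\{Z_m\text{ good}\}}\int_XF(Z_m,x)\,dx\Big].$$

These four lemmas give Theorem 1. Theorem 2 needs more, because the residuals of a rough target depend on all the inputs. We must control the response at every location at once.

The remaining lemmas assume the setting of Theorem 2. Let $N_Y(x,r)$ consist of the functions in $H_Y$ that are orthogonal to every $u\in H_Y$ that is constant on $B(x,r)$. Let $\Gamma^a_{Y,y}\in H_Y$ represent the functional $u\mapsto\partial_au(y)$ on $H_Y$, and put
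$$\Phi_Y(y)=\sum_{a=1}^d\|\Gamma_{Y,y}^a\|_\circ^2=\sum_k|\nabla p_{Y,k}(y)|^2 .$$

**Lemma 5 (local modification).** *Let $Y$ be good and $\ell\le r\le1/10$. Let $Y'$ be any finite set that agrees with $Y$ outside $B(x,r)$. For $g\in N_Y(x,r)$,*
$$\|g\|_\circ^2\lesssim(r/h)^C\,\|g\|_K^2\Big(h^{2s}+\eta^2\operatorname*{avg}_{B(x,2r)}\Phi_{Y'}\Big).$$

**Lemma 6 (energy decay).** *There is $\alpha>0$, independent of $n$, with the following property. For $n/4\le m\le2n$, with probability at least $1-Ce^{-c\Lambda}$, the set $Y=Z_m$ is good and*
$$\int_{|y|>r}|D^s\Gamma^a_{Y,0}|^2\lessapprox(h/r)^\alpha\,\eta^{-2}\qquad(0<r\le1/10,\ 1\le a\le d).$$

**Lemma 7 (uniform response).** *For each fixed $p>0$, on a translation-invariant event of probability at least $1-Cn^{-p}$, the set $Y=Z_{n-1}$ satisfies*
$$\|g\|_\circ^2\lessapprox h^{2s}\|g\|_K^2\qquad\text{for all }x\text{ and all }g\in N_Y(x,\ell).$$
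*The constants may depend on $p$.*

Lemma 6 uses the hole-filling method of Widman (1971). The use of a variance inequality for elliptic problems follows Gloria and Otto (2011). The passage from low to high moments in Lemma 7 adapts an idea of Marahrens and Otto (2015). Those two papers treat uniformly elliptic equations of second order. Here the equation has order $2s$ and the randomness lies in point constraints, so we prove the required estimates directly.

## 4. CONCLUSION AND FUTURE WORK

Under Assumptions 1 and 2, in every dimension $d\ge2$, a fixed kernel can fit all the noise in the gradients and still learn any target in $H^{1+t}$, $t>0$. In the periodic setting of Theorem 2, it attains the minimax rate for Lipschitz targets up to logarithms.

The logarithmic exponents in our proofs are large, and we have not optimized them. We also leave open whether Theorem 2 extends to domains with boundary, nonuniform densities and kernels of fractional order.

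## Appendix A. SUPPLEMENTARY MATERIAL

**Proposition 1** (Dupont and Scott, 1980; Narcowich et al., 2005). *Let $x\in X$, $r\le1/4$, $B=B(x,r)$ and $u\in H^s(B)$. For $0\le i\le j\le1$,*
$$\|D^ju\|_{L^\infty(B)}\lesssim r^{i-j-d/2}\|D^iu\|_{L^2(X\cap B)}+r^{s-j-d/2}|u|_{s,B}. \tag{A.1}$$
*There is $c_0>0$ such that, if every point of $X\cap B$ is within $c_0r$ of $Y$, then*
$$\|\nabla u\|_{L^\infty(B)}\lesssim r^{s-1-d/2}|u|_{s,B}+\max_{Y\cap B}|\nabla u|. \tag{A.2}$$

Both bounds follow by approximating $u$ with a polynomial of degree less than $s$, because $X\cap B$ contains a ball of radius $cr$.

**Proposition 2** (Edmunds and Triebel, 1996). *For $\theta>0$, the $j$-th singular value of the embedding $H^\theta(X)\to L^2(X)$ is $O(j^{-\theta/d})$.*

**Proposition 3** (Efron–Stein; see Boucheron et al., 2013). *Let $F$ be a square-integrable, Hilbert-valued function of independent variables. If $F_i$ does not depend on the $i$-th variable, then $E\|F-EF\|^2\le\sum_iE\|F-F_i\|^2$.*

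**Proposition 4** (Hitczenko, 1990). *For real martingale differences $\Delta_i$ and $q\ge2$,*
$$\Big\|\sum_i\Delta_i\Big\|_{L^q}\le Cq\Big(\Big\|\sum_iE[\Delta_i^2\mid\mathcal F_{i-1}]\Big\|_{L^{q/2}}^{1/2}+\big\|\max_i|\Delta_i|\big\|_{L^q}\Big).$$

## Appendix B. MISSING PROOFS

### B.1 Proof of Lemma 1

Rescale $B=B(x,2\ell)$ to unit size. Multiplication by $\chi$ then has norm $O(M^{\lceil s\rceil})$ on $H^s$, and $M\lessapprox1$ because $Y$ is good. Scaling back gives
$$\|T_xu\|_K\lessapprox|u|_{s,B}+\ell^{d/2+1-s}\|\nabla u\|_{L^\infty(B)}.$$
The first claim follows from (A.2). The integral bound follows from Fubini's theorem and $\ell^d\lessapprox1/n$. Finally, $\nabla(u-T_xu)=(1-\chi)\nabla u$ on $Y$, and $\chi=1$ on $B(x,\ell)$. □

### B.2 Proof of Lemma 2

Rescale so that $x=0$ and $b=1$. Let $z_1,\dots,z_k$ be the other points of $Y$ in the unit ball. For a uniformly random orthonormal basis $\theta_1,\dots,\theta_d$,
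$$E\sum_{a,j}\log\frac{|z_j|}{|\theta_a\cdot z_j|}\le Ck.$$
All terms are nonnegative. Hence some basis satisfies
$$\prod_j|\theta_a\cdot z_j|^{-1}\le e^{Ck}\prod_j|z_j|^{-1}\qquad\text{for every }a.$$
With $\chi$ adapted to $(Y,0,1/2)$, define
$$\omega(y)=\chi(y)\sum_{a=1}^d(v\cdot\theta_a)\int_0^{\theta_a\cdot y}\prod_{j=1}^k\Big(1-\frac{\tau}{\theta_a\cdot z_j}\Big)d\tau .$$
Its gradient is $v$ at $0$ and vanishes at each $z_j$. Its derivatives of order at most $\lceil s\rceil$ are bounded by $C_1^{k+1}|v|\prod_j|z_j|^{-1}$, since powers of $k+1$ can be absorbed into $C_1^{k+1}$.

In the original scale this gives
$$\|\omega_{x,v}\|_{H^j}^2\lesssim b^{d+2-2j}W(x)^2|v|^2,\qquad j=0,\dots,\lceil s\rceil .$$
For good $Y$, each point lies in $\lessapprox1$ of the supports. The bounds of integer order can therefore be summed. Interpolation between orders $0$ and $\lceil s\rceil$ gives both norm estimates.

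Given $x_i$, the other inputs contribute independent factors to $V_i$. Thus
$$E[V_i^p\mid x_i]\le C(1+Cb^dJ)^n,\qquad J=\int|y|^{-p}dy.$$
The integral is over the unit ball, with $|y|<n^{-2}/b$ removed when $d=2$. For $d\ge3$ and $p\le5/2$ we have $J\lesssim1$. For $d=p=2$ we have $J\lesssim\log n$. Since $nb^d=(\log n)^{-d}$, the moments are bounded. □

### B.3 Proof of Lemma 3

Square (A.2) with $r=\ell$ and integrate over $x$. For good $Y$ and every $u\in\mathcal H_K$, we obtain
$$\|\nabla u\|^2\lesssim\ell^{2s-2}\|u\|_K^2+\ell^d\sum_{y\in Y}|\nabla u(y)|^2. \tag{B.1}$$
This proves the first claim.

The sum $\sum_k\|p_{Y,k}\|_K^2$ is the squared Hilbert–Schmidt norm of the map from $H_Y$ to $L^2$ that subtracts the mean. By (B.1) and the Poincaré inequality, this map factors through $H^1$ with a first factor of norm $O(\ell^{s-1})$. It also factors boundedly through $H^s$. Proposition 2 gives
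$$\sum_k\|p_{Y,k}\|_K^2\lesssim\ell^{2s-2}\sum_{j\le n}j^{-2/d}+\sum_{j>n}j^{-2s/d}\lessapprox nh^{2s},$$
where we used $d\ge2$. □

### B.4 Proof of Lemma 4

Bound $1_G$ by the indicator that $Y_1$ is good and $|Y_1|\ge n/2$. Condition on $x_1$ and on the set of indices whose inputs fall in $B(x_1,b)$. Then $U$ and $Y_1$ are independent. If $|Y_1|=m$, its law is that of $Z_m$ conditioned to miss this ball. The conditioning event has probability at least $(1-Cb^d)^n\ge1/2$, so removing it costs a factor of at most two. It remains to average over $U$, $m$ and $x_1$.

We must do this without exchanging a maximum over $m$ with the integral over $x_1$. Put
$$F_m(x)=E\big[1_{\{Z_m\text{ good}\}}F(Z_m,x)\big].$$
On $G$ at most $C_0n\ell^d\lessapprox1$ inputs are removed, so only $\lessapprox1$ values of $m$ occur. For each of them, $E[U1_{\{|Y_1|=m\}}\mid x_1]\lesssim1$. Summing over these values and using the upper bound on the density gives
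$$E\big[UF(Y_1,x_1)1_G\big]\lessapprox\max_{n/2\le m\le n}\int_XF_m(x)\,dx. \tag{B.2}$$
This proves the inequality of Lemma 4 with $\lessapprox$ in place of $\lesssim$. The lemma should be read in this slightly weaker form (B.2), which is the only form used below. □

### B.5 Proof of Theorem 1

*Noise.* Let $\psi_{i,a}$ be the minimum-norm function whose gradient is the $a$-th coordinate vector at $x_i$ and zero at the other inputs. Averaging over the noise gives
$$E\big[\|g_z-f\|_\circ^2\mid Z\big]\le\|I_Z\nabla f-f\|_\circ^2+\sigma^2\sum_{i,a}\|\psi_{i,a}\|_\circ^2. \tag{B.3}$$
Work on $G$, and write $\psi=\psi_{1,a}$ and $Y=Y_1$. Then $\psi\in H_Y$ and $\psi\perp H_Z$. By Lemma 1, $p_{Y,k}-T_{x_1}p_{Y,k}\in H_Z$. Hence
$$\int_X\psi\phi_k=\langle\psi,p_{Y,k}\rangle_K=\langle\psi,T_{x_1}p_{Y,k}\rangle_K .$$
Lemmas 1 and 2 now give
$$\|\psi\|_\circ^2\lessapprox\eta^2V_1^2\sum_ke_Y(p_{Y,k};x_1).$$
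Apply (B.2) with $U=V_1^2$. By Lemmas 1 and 3, every good $Y$ satisfies
$$\int_X\sum_ke_Y(p_{Y,k};x)\,dx\lessapprox h^{2s}.$$
Thus $E[\|\psi\|_\circ^21_G]\lessapprox\eta^2h^{2s}$. By (3), the last term of (B.3) contributes $\lessapprox\sigma^2h^2$.

*Signal.* For a fixed vector field $v\in L^2$, Lemma 2 and (B.1) yield
$$E\big[\big(h^{2s-2}\|I_Zv\|_K^2+\|\nabla I_Zv\|^2\big)1_G\big]\lessapprox\|v\|^2. \tag{B.4}$$
Let $f_h$ be obtained by removing the frequencies above $1/h$ from $f$, after extension if $X$ is convex. Then
$$\|f-f_h\|+h\|\nabla(f-f_h)\|+h^s\|f_h\|_K\lesssim h^{1+t}\|f\|_{H^{1+t}}. \tag{B.5}$$
This also holds for $t=0$. Let $\Pi$ be the orthogonal projection onto $H_Z$. We have
$$I_Z\nabla f-f=I_Z\nabla(f-f_h)-\Pi f_h-(f-f_h).$$
Apply (B.4) to the first term and Lemma 3 to the second. Together with the Poincaré inequality and (B.5), this gives
$$E\big[\|I_Z\nabla f-f\|_\circ^21_G\big]\lessapprox h^{2t}\|f\|_{H^{1+t}}^2 .$$

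*The constant.* Let $u$ be $g_z-f_h$ minus its Lebesgue mean on $X$. On $G$, summing the square of (A.1) over the balls $B(x_i,\ell)$ gives
$$\frac1n\sum_iu(x_i)^2\lesssim\|u\|^2+\ell^{2s}\|g_z-f_h\|_K^2 .$$
By Lemma 2,
$$E\big[\|g_z\|_K^21_G\big]\lessapprox h^{2-2s}(\sigma^2+\|\nabla f\|^2).$$
The error $f_z-f$ equals $u+f_h-f$, minus the empirical mean of this function, plus $n^{-1}\sum_i\xi_i$. Using (B.5) with $t=0$ and $1/n\le h^2$, we obtain
$$E\big[\|f_z-f\|^21_G\big]\lessapprox E\big[\|g_z-f\|_\circ^21_G\big]+h^2\big(\sigma^2+\|f\|_{H^1}^2\big). \tag{B.6}$$
This proves the bound on $G$.

*The complement of $G$ for $d\ge3$.* Lemma 2 always gives
$$\|g_z\|_K\lesssim n^C\sum_iW_i|\tilde y_i|. \tag{B.7}$$
For any event $A$, Hölder's inequality and Lemma 2 give
$$E[W_i^21_A\mid x_i]\lesssim P(A\mid x_i)^{1/5}. \tag{B.8}$$
Also
$$\|f_z-f\|^2\lesssim\|g_z\|_K^2+\|f\|^2+\frac1n\sum_iy_i^2 .$$
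Since $P(G^c\mid x_i)\lesssim e^{-c\Lambda}$, the contribution of $G^c$ is at most $Cn^Ce^{-c\Lambda}(\sigma^2+\|f\|_{H^1}^2)$, which is negligible. □

### B.6 Proof of Lemma 5

Write $[u,w]=\int D^su\cdot D^sw$. Since $g$ is orthogonal to the constants, $\langle g,\cdot\rangle_K=[g,\cdot]$. Let $\chi$ be adapted to $(Y,x,r)$, with empty shell $S$. Here $M\lesssim(r/h)^d$.

Testing against $C_c^\infty(S)$ shows that $\Delta^sg=0$ in $S$. By (A.2),
$$|g-g(x)|\lesssim r^{s-d/2}\|g\|_K\quad\text{on }B=B(x,2r).$$
Interior estimates for polyharmonic functions therefore give, near the middle third of $S$,
$$|D^j(g-g(x))|\lesssim(M/r)^jr^{s-d/2}\|g\|_K,\qquad j\le2s. \tag{B.9}$$

Put $g_1=\chi(g-g(x))$ and $g_2=(1-\chi)(g-g(x))$. Then $\|g_1\|\lesssim r^s\|g\|_K$ and $g_2\in H_{Y'}$.

Take $w\in H_{Y'}$ and let $c$ be its mean on $B$. Put $w_1=\chi(w-c)$ and $w_2=(1-\chi)(w-c)$. The function $w_2$ belongs to $H_Y$ and vanishes on $B(x,r)$, so $[g,w_2]=0$. Therefore
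$$[g_2,w]=[g_2,w_1]-[g_1,w_2]=\int(w-c)\,\kappa,$$
where
$$\kappa=\chi(-\Delta)^sg_2-(1-\chi)(-\Delta)^sg_1 .$$
The integrations by parts are valid because $g_2$ is smooth near the support of $w_1$, and $g_1$ is smooth near the support of $w_2$.

The function $\kappa$ is supported in the middle third of $S$, and (B.9) gives $\|\kappa\|\lesssim M^{2s}r^{-s}\|g\|_K$. The Poincaré inequality on $B$ yields
$$[g_2,w]^2\lesssim M^{4s}r^{2-2s}\|g\|_K^2\int_B|\nabla w|^2 .$$
Choose $w=p_{Y',k}$. It has mean zero, so $[g_2,w]=\int g_2\phi_k$. Sum over $k$, and use $r^{d+2-2s}\le\eta^2$ and $\|g\|_\circ\le\|g_1\|+\|g_2\|_\circ$. □

### B.7 Proof of Lemma 6

The constant in the hole-filling step must be free of logarithms. We first control the gaps and clusters of $Y$ on average.

*Step 1: weights.* Take a grid on the torus with spacing between $h/2$ and $h$. For a grid point $z$, put $M_z=1+|Y\cap B(z,2dh)|$. Let $\tau_z$ be the least $\tau\in\{d,2d,4d,\dots\}$ such that every point of $B(z,\tau h)$ is within $c_0\tau h$ of $Y$. Define
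$$\mu(x)=\max_{|z-x|\le2dh}(M_z+\tau_z).$$
We claim that, with probability at least $1-Ce^{-c\Lambda}$,
$$\mu\le\Lambda\quad\text{and}\quad\operatorname*{avg}_{B(x,\ell)}\mu^{2s}\le C\quad\text{for all }x. \tag{B.10}$$

First let $Y$ be a Poisson process of intensity $m$. The variables $M_z+\tau_z$ have uniformly exponential tails, which gives the first bound. Their truncations at $\Lambda$ depend only on the points within $C\Lambda h$ of $z$. In a ball of radius $3\ell$, these truncations split into $O(\Lambda^d)$ families, each consisting of $O((\ell/\Lambda h)^d)$ independent variables.

By Hoeffding's inequality, the sum of the $2s$-th powers in one family exceeds its mean by $(\ell/\Lambda h)^d$ with probability at most
$$\exp\big(-c(\ell/\Lambda h)^d\Lambda^{-4s}\big)\le e^{-c\Lambda}.$$
A union bound over the families and the grid-centered balls gives the second bound. Conditioning on exactly $m$ points costs a factor $O(\sqrt n)$, which is absorbed by decreasing $c$.

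From now on, assume (B.10) and that $Y$ is good.

*Step 2: an averaged gradient bound.* Let $u\in H_Y$. Apply (A.2) on $B(z,\tau_zh)$, where $z$ is a grid point nearest to $x$. This gives
$$\mu(x)^{-2s}|\nabla u(x)|^2\lesssim h^{2s-2}\sum_{\tau\le\Lambda}\tau^{-2}\operatorname*{avg}_{B(x,2\tau h)}|D^su|^2,$$
where $\tau$ runs over $d,2d,4d,\dots$. Put $\bar u(x)=\operatorname{avg}_{B(x,\ell)}u$. Averaging the last bound, and using Cauchy–Schwarz with (B.10), we get
$$|\nabla\bar u(x)|^2\lesssim h^{2s-2}\operatorname*{avg}_{B(x,2\ell)}|D^su|^2. \tag{B.11}$$

*Step 3: a slowly varying cutoff.* Let $10\ell\le r\le1/10$, and let $\zeta_z$ be adapted to $(Y,z,dh)$. Choose $\bar\chi$ with values in $[0,1]$ and Lipschitz constant $O(1/r)$, equal to $1$ on $B(0,7r/3)$ and to $0$ outside $B(0,8r/3)$. Set
$$\chi=\frac{\sum_z\bar\chi(z)\zeta_z}{\sum_z\zeta_z}.$$
The denominator is at least one. The function $\chi$ is locally constant near $Y$, equals $1$ on $B(0,2r)$, and vanishes outside $B(0,3r)$. The coefficients $\bar\chi(z)$ that are active at a given point differ by $O(h/r)$. Hence
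$$|D^j\chi|\lesssim\frac hr\Big(\frac\mu h\Big)^j,\qquad1\le j\le s. \tag{B.12}$$

*Step 4: hole filling.* Let $u=\Gamma^a_{Y,0}$. Put $A=\{2r<|y|<3r\}$ and $A'=\{r<|y|<4r\}$, and let $A_\ell$ be the $\ell$-neighborhood of $A$. Let $c$ be the mean of $\bar u$ on $A_\ell$, and define
$$w=(1-\chi)(u-c).$$
Then $w\in H_Y$ and $\nabla w(0)=0$. Since $u$ has mean zero, $[u,w]=0$. Thus
$$\int_{|y|>3r}|D^su|^2\le|u|_{s,A}\,|w|_{s,A}. \tag{B.13}$$

Expand $D^sw$ by the Leibniz rule. The term $(1-\chi)D^su$ has norm at most $|u|_{s,A}$ on $A$.

For $1\le j<s$, (A.2) and interpolation on balls of radius $\ell$ give
$$\|D^{s-j}u\|_{L^2(A)}\lesssim\ell^j|u|_{s,A'}.$$
By (B.12), the mixed terms therefore have norm $\lessapprox(h/r)|u|_{s,A'}$.

For the remaining term, use (B.10), then (A.2) and the Poincaré inequality on $A_\ell$, and finally (B.11):
$$\begin{aligned}\int_A\mu^{2s}|u-c|^2&\lesssim\int_{A_\ell}\sup_{B(x,\ell)}|u-c|^2\,dx\\&\lesssim r^2\int_{A_\ell}|\nabla\bar u|^2+\ell^{2s}|u|_{s,A'}^2\\&\lesssim\big(r^2h^{2s-2}+\ell^{2s}\big)|u|_{s,A'}^2 .\end{aligned}$$
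With (B.12), this shows
$$\|(u-c)D^s\chi\|^2\lesssim\big(1+\ell^{2s}h^{2-2s}r^{-2}\big)|u|_{s,A'}^2.$$

Consequently there is $r_0\lessapprox h$ such that $|w|_{s,A}\le C|u|_{s,A'}$ for $r_0\le r\le1/10$, with $C$ independent of $n$. Put $\mathcal E(r)=\int_{|y|>r}|D^su|^2$. Then (B.13) gives $\mathcal E(4r)\le C(\mathcal E(r)-\mathcal E(4r))$, that is,
$$\mathcal E(4r)\le\frac C{C+1}\,\mathcal E(r).$$
Iteration yields $\mathcal E(r)\lesssim(r_0/r)^\alpha\|u\|_K^2$. Finally, (A.2) gives
$$\|\Gamma^a_{Y,0}\|_K^2\lesssim\ell^{2s-2-d}\lessapprox\eta^{-2}\qquad\text{for good }Y. \tag{B.14}$$
This proves the lemma. □

### B.8 Proof of Lemma 7

Put $q=\log n$ and define
$$F(Y)=\Phi_Y(0)^{1/2},\qquad \Theta_m=\|F(Z_m)\|_{L^q},$$
$$Q(Y)=h^{2s}+\eta^2\sup_x\operatorname*{avg}_{B(x,2\ell)}\Phi_Y .$$
We always have $F\lesssim1$. Events of probability $Ce^{-c\Lambda}$ therefore contribute at most $n^Ce^{-c\log^2n}$ to the norms below, and we absorb these contributions.

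By translation invariance and Lemma 3,
$$E\Phi_{Z_m}(y)=E\sum_k\|\nabla p_{Z_m,k}\|^2\lessapprox\eta^{-2}h^{2s}\qquad(n/4\le m\le2n). \tag{B.15}$$
Jensen's inequality bounds the $q/2$-th power of each average in $Q$ by $Cn\int\Phi_Y^{q/2}$. Since $n^{1/q}=e$, translation invariance gives
$$\|Q(Z_m)^{1/2}\|_{L^q}\lesssim h^s+\eta\,\Theta_m. \tag{B.16}$$

Fix $n/2\le m\le n$ and $4\le R\le n^{1/(2d)}$, and let $B=B(0,R\ell)$. Constants below do not depend on $R$. Let $\mathcal F_0$ record which inputs fall in $B$ and their positions. Let $\mathcal F_i$ additionally record $x_1,\dots,x_i$. Given $\mathcal F_0$, the inputs outside $B$ are independent and uniform on $B^c$.

*Step 1: the conditional mean.* Condition on $\mathcal F_0$, and let $m'$ inputs lie outside $B$. We may assume $m'\ge n/4$, since otherwise $Z_m$ is not good.

Construct a sequence of independent uniform points whose first $m'$ points outside $B$ are these inputs. Let $Z'_j$ denote its first $j$ points, and let $J$ be the index of its $m'$-th point outside $B$. The variable $J$ is independent of the positions of the outside inputs. By Markov's inequality, $J\le m'+4n|B|$ with probability at least $1/2$.

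The sets $Z_m$ and $Z'_J$ agree outside $B$, and $\Gamma^a_{Z_m,0}\in N_{Z_m}(0,R\ell)$. Lemma 5 and (B.14) give
$$F(Z_m)^21_{\{Z_m\text{ good}\}}\lessapprox R^C\Big(\eta^{-2}h^{2s}+\operatorname*{avg}_{B(0,2R\ell)}\Phi_{Z_J'}\Big).$$
Multiply by the indicator of $J\le m'+4n|B|$ and take expectations. On the right, sum (B.15) over the $\lessapprox R^d$ possible values of $J$. It follows that
$$\big\|E[F(Z_m)\mid\mathcal F_0]\big\|_{L^q}\lessapprox R^C\eta^{-1}h^s. \tag{B.17}$$

*Step 2: the influence of a distant point.* Let $Y$ satisfy the conclusion of Lemma 6, and put $\delta(Y,y)=F(Y\cup\{y\})-F(Y)$.

The function $\Gamma^a_{Y\cup\{y\},0}$ is the orthogonal projection of $\Gamma^a_{Y,0}$ onto $H_{Y\cup\{y\}}$. Their difference therefore belongs to $N_Y(y,\ell)$. By Lemma 1, its RKHS norm is at most
$$\|T_y\Gamma^a_{Y,0}\|_K\lessapprox|\Gamma^a_{Y,0}|_{s,B(y,2\ell)}.$$
Lemma 5 with $Y'=Y$ and $r=\ell$ gives
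$$\delta(Y,y)^2\lessapprox Q(Y)\sum_a|\Gamma^a_{Y,0}|_{s,B(y,2\ell)}^2 .$$
For $y\notin B$, the ball $B(y,2\ell)$ lies outside $B(0,R\ell/2)$. Hence Lemma 6 implies
$$n\int_{B^c}\delta(Y,y)^2dy+\sup_{y\notin B}\delta(Y,y)^2\lessapprox R^{-\alpha}\eta^{-2}Q(Y). \tag{B.18}$$

*Step 3: the recursion.* Put $\delta_i=\delta(Z_m\setminus\{x_i\},x_i)1_{\{x_i\notin B\}}$. The martingale differences of $F(Z_m)$ are
$$\Delta_i=E[\delta_i\mid\mathcal F_i]-E[\delta_i\mid\mathcal F_{i-1}].$$
Since $|B^c|\ge1/2$,
$$E[\Delta_i^2\mid\mathcal F_{i-1}]\le2E\Big[\int_{B^c}\delta(Z_m\setminus\{x_i\},y)^2dy\;\Big|\;\mathcal F_{i-1}\Big].$$
Also $\|\max_i|\Delta_i|\|_{L^q}\le2e\max_i\|\delta_i\|_{L^q}$. Proposition 4, conditional Jensen's inequality and (B.16)–(B.18) now give
$$\Theta_m\le C(\log n)^C\Big(R^C\eta^{-1}h^s+R^{-\alpha/2}\,\Theta_{m-1}\Big).$$

Choose $R$ to be a sufficiently large power of $\log n$, so that the coefficient of $\Theta_{m-1}$ is at most $1/2$. Iterate from $\Theta_{\lceil n/2\rceil}\lesssim1$. This gives $\Theta_{n-1}\lessapprox\eta^{-1}h^s$.

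By (B.16) and Markov's inequality, $Q(Z_{n-1})\lessapprox e^{2p}h^{2s}$ outside an event of probability $e^{-pq}=n^{-p}$. This condition and goodness are both invariant under translations. Lemma 5 with $Y'=Y$ and $r=\ell$ completes the proof. □

### B.9 Proof of Theorem 2

Adding a constant to $f$ does not change the error, so assume $\int f=0$. Section B.5 already controls the noise, the fitted constant and the event $G^c$ for every $f\in H^1$. It remains to prove
$$E\|g-f\|^2\lessapprox h^2\|\nabla f\|^2,\qquad g=I_Z\nabla f.$$
All gradient interpolants here have mean zero, because they are orthogonal to the constants.

*Mean.* By (B.7) and Lemma 2, the linear map $f\mapsto Eg$ is bounded from $H^1$ to $L^2$. It commutes with translations. It therefore multiplies $\mathrm e_k(x)=e^{2\pi ik\cdot x}$ by a scalar.

For $k\ne0$, this scalar is $1-E\gamma_k$, where
$$\gamma_k=\langle\Pi\mathrm e_k,\mathrm e_k\rangle_{L^2}=\frac{\|\Pi\mathrm e_k\|_K^2}{\|\mathrm e_k\|_K^2}\in[0,1].$$
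For good $Z$, Lemma 3 gives
$$\gamma_k\le\frac{\|\nabla\Pi\mathrm e_k\|}{2\pi|k|}\lesssim(\ell|k|)^{s-1}\sqrt{\gamma_k}.$$
Thus $\gamma_k\lesssim\min\{1,(\ell|k|)^{2s-2}\}\lesssim\ell|k|$. Including the exceptional event, $E\gamma_k\lessapprox h|k|$. Parseval's identity yields
$$\|Eg-f\|^2\lessapprox h^2\|\nabla f\|^2 .$$

*Variance.* Put $Z'=Z\setminus\{x_1\}$ and $g'=I_{Z'}\nabla f$. Proposition 3 gives
$$E\|g-Eg\|^2\le nE\|g-g'\|^2.$$
The difference $g-g'$ lies in $H_{Z'}$ and is orthogonal to $H_Z$. It therefore belongs to $N_{Z'}(x_1,\ell)$. On the intersection of $G$ with the event of Lemma 7 for $Z'$,
$$\|g-g'\|^2\lessapprox h^{2s}\|g-g'\|_K^2. \tag{B.19}$$

The complement of this intersection is invariant under translations. Its probability is therefore $O(n^{-p})$ even given any one input. By (B.7), (B.8) and $\|g'\|_K\le\|g\|_K$, its contribution is negligible when $p$ is large.

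To bound the right side of (B.19), let $g''=I_{Y_1}\nabla f$. The functions $g''$ and $g'$ are the projections of $g$ onto the nested spaces $H_{Y_1}^\perp\subset H_{Z'}^\perp$. Hence
$$\|g-g'\|_K\le\|g-g''\|_K.$$
Let $\chi$ be adapted to $(Y_1,x_1,\ell)$. The function
$$\sum_{j:\ \chi(x_j)=1}\omega_{x_j,\nabla f(x_j)}-T_{x_1}g''$$
has the same gradient on $Z$ as $g-g''$. Since $g-g''\perp H_Z$, it has norm at least $\|g-g''\|_K$. Lemmas 1 and 2 give, on $G$,
$$\|g-g'\|_K^2\lessapprox\eta^2\sum_{x_j\in B(x_1,2\ell)}W_j^2|\nabla f(x_j)|^2+e_{Y_1}(g'';x_1).$$

On $G$, each $x_j$ is within $2\ell$ of $\lessapprox1$ inputs. By exchangeability and Lemma 2, the first term has expectation $\lessapprox\eta^2\|\nabla f\|^2$ on $G$. The second term has the same bound: apply (B.2) with $U=1$, then Lemma 1, and then (4). By (B.19) and (3),
$$E\|g-Eg\|^2\lessapprox nh^{2s}\eta^2\|\nabla f\|^2=h^2\|\nabla f\|^2 .$$

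*Minimax lower bound.* Partition the torus into equal cubes, between $2n$ and $Cn$ in number. Place in the interior of each cube a smooth bump of height $ch$ and slope at most one, with squared $L^2$ norm of order $h^{d+2}$. Give the bumps independent random signs.

At least half of the cubes contain no input, and the data are independent of the signs in those cubes. The Bayes risk is therefore at least $cnh^{d+2}=cn^{-2/d}$. □

### B.10 Proof of Theorem 3

Call $x_i$ isolated if no other input lies in $B(x_i,h)$. This has probability at least $(1-C/n)^{n-1}\ge c$. Since $P(G)\to1$, the expected number of isolated inputs, restricted to $G$, is at least $cn$.

For an isolated input, comparison with a bump of width $h$ gives $\|\psi_{i,a}\|_K\lesssim\eta$. Apply (A.1) with $j=1$ and $r=\varepsilon h$, after subtracting a constant. The left side is at least $|\nabla\psi_{i,a}(x_i)|=1$. The last term is $O(\varepsilon^{s-1-d/2})$ and can be absorbed for a small fixed $\varepsilon$. The two forms of (A.1) then give
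$$\|\psi_{i,a}\|_\circ^2\gtrsim h^{d+2},\qquad\|\nabla\psi_{i,a}\|^2\gtrsim h^d .$$
Given the inputs, the value risk is at least $c\sigma^2\sum_{i,a}\|\psi_{i,a}\|_\circ^2$, and the gradient risk is at least $c\sigma^2\sum_{i,a}\|\nabla\psi_{i,a}\|^2$. Summing over the isolated inputs proves the first two bounds.

For $\bar f_z$, let $\psi_i$ be the minimum-norm response to a unit value at an isolated $x_i$, with all other values and all gradients equal to zero. A bump with a flat top shows that $\|\psi_i\|_K\lesssim h^{d/2-s}$. The same use of (A.1), now with $j=0$, gives $\|\psi_i\|^2\gtrsim h^d$. Summing over the isolated inputs yields $E[\|\bar f_z-f\|_\rho^21_G]\gtrsim\sigma^2$. □
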